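# A Short Proof of the Multi-Agent PPO Lower Bound Based on Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Tang, Zhang and Liang showed that, in a discounted cooperative task with $N$ agents, the return of a decentralized policy is at least a surrogate objective minus a square-root Kullback–Leibler (KL) penalty. We give a short, self-contained proof of their theorem in the same setting. The advantage function is bounded and has mean zero, so it splits the old policy into two probability distributions. Applying Jensen's inequality to each and adding gives the only estimate needed. Couplings, total variation distance and Pinsker's inequality are not used. The proof gives a two-sided bound and lowers the factor $4N$ in the penalty to $\sqrt2(N+\sqrt N)$. For $N=1$, no smaller factor is valid for all tasks and discount factors.**

***Index Terms*—Multi-agent reinforcement learning, proximal policy optimization, KL divergence, Jensen's inequality.**

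## I. INTRODUCTION

Trust region methods replace the return of a new policy by a surrogate that can be estimated under the old policy. Guo *et al.* [1] developed a multi-agent proximal policy optimization (PPO) algorithm of this kind for handover control and power allocation. Their main theorem [1, Theorem 1] bounds the error of the surrogate in terms of the largest KL divergence between an agent's old and new policies.

Such bounds go back to [2], which expressed the difference of two returns through the advantage function. In [3], a trust region bound was derived by coupling the two policies, and [4] obtained a version with averaged divergences. For cooperative tasks, [5] treated sequential updates, and [6] treated independent probability ratios. Recently, [7] gave a square-root KL bound for teams of language models. These arguments rest on total variation (TV) estimates, which are converted to KL estimates, where needed, by Pinsker's inequality.

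The closest work besides [1] is that of Su and Lu [8]. For a related bound with a different surrogate and penalty, they combined a TV estimate, a form of Pinsker's inequality and the additivity of KL over agents. We know of no published proof of [1, Theorem 1] other than the original, but the steps of [8] can be adapted to give one without couplings. We compare our proof with both routes.

Both routes rely on an imported inequality between TV and KL, which controls all bounded functions at once. The theorem concerns just one function, whose mean is zero, and this paper uses that fact to remove the detour. There are three contributions.

- Firstly, we prove the full theorem of [1] from the concavity of the logarithm and a telescoping sum.
- Secondly, the same proof gives a two-sided bound with $\sqrt2(N+\sqrt N)$ in place of $4N$.
- Thirdly, we show that for $N=1$ this factor is the best one that does not depend on the task or the discount factor.

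Section II fixes the notation, and Section III states the problem. The whole proof is in Section IV. Section V compares it with earlier arguments and discusses tightness, and Section VI concludes.

## II. REINFORCEMENT LEARNING BACKGROUNDS

Consider $N$ agents with a common reward $r_t=r(s_t,\mathbf a_t)$, a fixed initial state distribution and a discount factor $0\le\gamma<1$. In state $s$, agent $u$ observes $z^u=z^u(s)$ and acts independently of the others. A policy ensemble $\Pi=\{\pi^1,\dots,\pi^N\}$ thus has joint policy and return

$$
\pi(\mathbf a|s)=\prod_{u=1}^N\pi^u(a^u|z^u),\qquad \eta(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[r_t],
$$

where $\mathbb E_\pi$ averages over trajectories generated by $\pi$.

Fix an old ensemble $\Pi_{old}$ with joint policy $\pi_{old}$. Let $V(s)$ be its expected discounted return from $s$, so that $\eta(\pi_{old})=\mathbb E[V(s_0)]$. Its advantage function is

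$$
A(s,\mathbf a)=r(s,\mathbf a)+\gamma\,\mathbb E[V(s')\mid s,\mathbf a]-V(s), \tag{1}
$$

where $s'$ is the next state. Conditioning $V(s)$ on the first step gives

$$
\sum_{\mathbf a}\pi_{old}(\mathbf a|s)A(s,\mathbf a)=0\quad\text{for every }s. \tag{2}
$$

Throughout, returns and values have finite expectations, and $\gamma^t\,\mathbb E_\pi[V(s_t)]\to0$. This is automatic for bounded rewards. It is also tacit in [1], whose Lemma 1 is equivalent to this limit.

Logarithms are natural, and a sum weighted by a distribution runs over its support. For continuous actions, read sums as integrals of densities. Maxima that are not attained are read as suprema.

## III. PROBLEM FORMULATION

Let $w^u(s,\mathbf a)=\pi^u(a^u|z^u)/\pi^u_{old}(a^u|z^u)$, taken to be $0$ where the denominator vanishes. The surrogate of [1, Eqs. (27) and (49)] is

$$
F_{\pi_{old}}(\Pi)=\eta(\pi_{old})+\sum_{t\ge0}\gamma^t\sum_{u=1}^N\mathbb E_{\pi_{old}}\big[w^u(s_t,\mathbf a_t)A(s_t,\mathbf a_t)\big]. \tag{3}
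$$

Write $D_{KL}(p\|q)=\sum p\log(p/q)$, and set

$$
\epsilon=\max_{s,\mathbf a}|A(s,\mathbf a)|,\qquad 
\delta=\max_u\max_{z^u}D_{KL}\big(\pi^u_{old}(\cdot|z^u)\,\|\,\pi^u(\cdot|z^u)\big).
$$

We take both to be finite, since an infinite penalty leaves nothing to prove. The penalized surrogate is

$$
M_{\pi_{old}}(\Pi)=F_{\pi_{old}}(\Pi)-\frac{4N\epsilon}{1-\gamma}\sqrt\delta .
$$

The statement to be proved, Theorem 1 of [1], is

$$
\eta(\pi)\ge M_{\pi_{old}}(\Pi),\qquad \eta(\pi_{old})=M_{\pi_{old}}(\Pi_{old}). \tag{4}
$$

## IV. LOWER BOUND FOR MULTI-AGENT TASK

We begin with an estimate for a single state.

**Lemma 1:** Let $p$ be a probability distribution, and let $q\ge0$ satisfy $\sum q\le1$ and $D_{KL}(p\|q)<\infty$. If $|f|\le\epsilon$ and $\sum pf=0$, then

$$
\Big|\sum qf\Big|\le\epsilon\sqrt{2D_{KL}(p\|q)} .
$$

*Proof:* The case $\epsilon=0$ is trivial, so rescale to $\epsilon=1$ and put $m=\sum qf$. Both $p(1+f)$ and $p(1-f)$ are probability distributions. By Jensen's inequality,

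$$
\sum p(1\pm f)\log\frac qp\;\le\;\log\sum q(1\pm f)\;\le\;\log(1\pm m). \tag{5}
$$

Adding the two cases gives $-2D_{KL}(p\|q)\le\log(1-m^2)\le-m^2$. ∎

Allowing $\sum q<1$ lets us cover old policies that give some actions probability zero.

**Theorem 1:** In the setting of Sections II and III,

$$
\big|\eta(\pi)-F_{\pi_{old}}(\Pi)\big|\le\frac{\sqrt2\,(N+\sqrt N)\,\epsilon}{1-\gamma}\sqrt\delta . \tag{6}
$$

In particular, (4) holds.

*Proof:* Fix a state $s$. By (2), Lemma 1 applies with $p=\pi_{old}(\cdot|s)$ and $f=A(s,\cdot)$.

The choice $q=pw^u$ has mass at most $1$. Its divergence $-\sum p\log w^u$ is that of agent $u$ at $z^u$, so it is at most $\delta$. The choice $q=\pi(\cdot|s)$ has divergence $-\sum p\log\prod_u w^u\le N\delta$. Hence, at every state,

$$
\big|\mathbb E_{\mathbf a\sim\pi_{old}}[w^uA]\big|\le\epsilon\sqrt{2\delta},\qquad
\big|\mathbb E_{\mathbf a\sim\pi}[A]\big|\le\epsilon\sqrt{2N\delta}. \tag{7}
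$$

By (1), the following series telescopes:

$$
\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[A(s_t,\mathbf a_t)]
=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[r_t+\gamma V(s_{t+1})-V(s_t)\big]
=\eta(\pi)-\eta(\pi_{old}). \tag{8}
$$

Inserting (7) into (3) and (8), conditionally on $s_t$, gives

$$
|F_{\pi_{old}}(\Pi)-\eta(\pi_{old})|\le\frac{N\epsilon\sqrt{2\delta}}{1-\gamma},\qquad
|\eta(\pi)-\eta(\pi_{old})|\le\frac{\epsilon\sqrt{2N\delta}}{1-\gamma}, \tag{9}
$$

and the triangle inequality gives (6). The inequality in (4) follows because $\sqrt2(N+\sqrt N)\le4N$. The equality in (4) is (6) at $\Pi=\Pi_{old}$, where $\delta=0$. ∎

## V. COMPARISON AND DISCUSSION

### A. Comparison With Existing Proofs

Table I lists the steps of each argument. All three also use the identity (8), which [1] quotes and we derive above.

**TABLE I. STEPS FROM THE EXPECTED ADVANTAGE TO THE KL PENALTY**

| Step | Proof in [1] | Adaptation of [8] | This paper |
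|---|---|---|---|
| Bound the expected advantage | by TV, using maximal couplings | by TV, using Hölder's inequality | by KL, using (5) |
| Pass from joint to individual policies | product coupling and a TV identity | logarithm of a product | logarithm of a product |
| Convert TV to KL | cited inequality | cited inequality | not needed |

The appendix of [1] has fifteen numbered displays. It also imports the existence of maximal couplings and the inequality $D_{TV}^2\le D_{KL}$.

The adaptation of [8] is shorter, and with the sharp form of Pinsker's inequality it also reaches the constant in (6). However, the analytic work then lies in that citation. The usual proof of Pinsker's inequality has three steps: identify the event that attains the TV distance, reduce to two points by applying Jensen's inequality twice, and prove a two-variable inequality by calculus. In Lemma 1, the two applications of Jensen's inequality already finish the argument. The mean-zero condition makes the two halves $p(1\pm f)/2$ equally heavy, so the terms linear in $m$ cancel.

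Several ingredients come from earlier work.

- The identity (8) is due to [2], and estimating the two differences in (9) separately follows [1].
- The additivity of KL is classical, and was used over agents in [5] and [8].
- The inequality in Lemma 1 is known for probability distributions, as a consequence of Pinsker's inequality. The sum of the two cases of (5) is the fair-coin case of the data-processing inequality for expectations described in [9].
- Adding two Jensen bounds to obtain $\log(1-x^2)$ is a device familiar from the Bretagnolle–Huber inequality [10].

Our contribution is the observation that, because of (2), this elementary special case can replace the entire TV argument.

### B. Tightness

The next result is not needed for Theorem 1. It shows that the single-agent theorem implies Lemma 1 for positive distributions on finite sets, up to the constant. Every proof of (4) therefore establishes an estimate of this kind.

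**Proposition 1:** Let $c\ge0$, and suppose that $\eta(\pi)\ge F_{\pi_{old}}(\Pi)-c\,\epsilon\sqrt\delta/(1-\gamma)$ for all finite tasks with $N=1$, all policies and all $0\le\gamma<1$. Then

$$
\Big|\sum qf\Big|\le\frac c2\sqrt{D_{KL}(p\|q)}
$$

for all positive probability distributions $p,q$ on a finite set and all $f$ with $\max|f|=1$ and $\sum pf=0$. Consequently $c\ge2\sqrt2$, which is the factor in (6) for $N=1$.

*Proof:* See the Appendix.

We make no optimality claim for $N\ge2$.

### C. Interpretation of the Bound

The first estimate in (9) gives

$$
M_{\pi_{old}}(\Pi)\le\eta(\pi_{old})-\frac{(4-\sqrt2)N\epsilon}{1-\gamma}\sqrt\delta .
$$

So when $\epsilon>0$, the only maximizer of $M_{\pi_{old}}$ is $\Pi_{old}$, and the same holds with the smaller penalty in (6). The theorem thus limits the loss caused by an update, but it cannot certify a strict gain. In particular, repeated exact maximization of $M_{\pi_{old}}$, as suggested after the theorem in [1], would leave the policy unchanged. The algorithm implemented in [1] optimizes a clipped objective instead, so this remark does not affect its experiments.

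## VI. CONCLUSION

The multi-agent PPO lower bound of [1] follows from Jensen's inequality under the two distributions $\pi_{old}(1\pm A/\epsilon)$, together with a telescoping sum. The argument needs no assumptions beyond those of the original proof, and it yields a two-sided bound with a smaller constant.

## APPENDIX: PROOF OF PROPOSITION 1

Put $m=\sum qf$. The case $m=0$ is trivial, and replacing $f$ by $-f$ if necessary, we may assume $m>0$. Let the old policy play $p$ and the new policy play $q$ in every state, so that $\delta=D_{KL}(p\|q)$.

Fix $n\ge1$ and define a task as follows. For the first $n$ steps, the reward is zero and the state records the actions taken. At time $n$ the task enters one of two absorbing states: $\sigma=1$ if $\frac1n\sum_{t<n}f(a_t)<m/2$, and $\sigma=-1$ otherwise. From then on, action $a$ earns $\sigma f(a)$.

Since $\sum pf=0$, we have $V\equiv0$. Hence $A=r$, $\epsilon=1$, and

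$$
F_{\pi_{old}}(\Pi)=\frac{\gamma^n m}{1-\gamma}\,\mathbb E_{\pi_{old}}[\sigma],\qquad
\eta(\pi)=\frac{\gamma^n m}{1-\gamma}\,\mathbb E_{\pi}[\sigma].
$$

The hypothesis now reads

$$
\gamma^n m\,\big(\mathbb E_{\pi_{old}}[\sigma]-\mathbb E_\pi[\sigma]\big)\le c\sqrt\delta .
$$

Let $\gamma\to1$ and then $n\to\infty$. By the law of large numbers, $\mathbb E_{\pi_{old}}[\sigma]\to1$ and $\mathbb E_\pi[\sigma]\to-1$. Thus $2m\le c\sqrt\delta$, which is the first claim.

For the second claim, take $p=(\tfrac12,\tfrac12)$, $q=(\tfrac{1+m}2,\tfrac{1-m}2)$ and $f=(1,-1)$ with $0<m<1$. Then $\delta=-\tfrac12\log(1-m^2)$, so $c\ge2m/\sqrt\delta\to2\sqrt2$ as $m\to0$. ∎
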